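# Beyond Grönwall: Error Bounds for Neural Flow Matching and a Square Root Law in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical error bounds for flow matching multiply the velocity error by $e^L$, where $L$ bounds the Lipschitz constant of the learned field. For a neural network, the usual choice of $L$ is the product of the spectral norms of its layers. We replace $e^L$ by a factor linear in this product. The result holds for the linear interpolation from Gaussian noise to any data law with finite second moment, stopped before time one. It covers feedforward networks of any width with ReLU, tanh and similar activations.

For depth $k$ and population loss $\eta=e^{-\ell}$, the total variation error of the ODE sampler is at most $CM\exp[-c\ell^2/(\ell+k)]$. Here $M$ is linear in $L$ and polynomial in the dimension, the data scale and the inverse terminal noise level. ReLU networks with Gaussian data attain this exponent up to a constant factor. At fixed depth, the sharp power of $\eta$ is $1/4$ for one hidden layer and $1/6$ for two or more. The Euler sampler obeys the same upper bounds, in terms of its grid loss, with polynomially many steps. The main tool is an inequality showing that a ReLU layer enlarges the Sobolev seminorm of order $1+\alpha$ by a factor of only $1+O(\alpha^2)$.

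## 1 Introduction

A flow matching model is trained by least squares and sampled by solving an ODE (Lipman et al., 2023). Given a learned field $v$, the sampler follows

$$\frac{d}{dt}\widehat X_t=v_t(\widehat X_t),\qquad \widehat X_0\sim\gamma:=\mathcal N(0,I_d).$$

Training controls the squared velocity error $\eta$ on the population marginals. The sampler, however, evaluates $v$ on its own trajectories. If $v_t$ is $L$-Lipschitz, Grönwall's inequality bounds the resulting Wasserstein error by $e^L\sqrt\eta$ (Benton et al., 2024).

Anonymous (2027) show how wasteful this can be. For their trained tanh networks, the product of the layer norms is about 99, while the Jacobian growth on almost all sampled paths is below about 4. They also find the sharp guarantee from the loss alone, for a Lipschitz population field and learned fields of linear growth. Their extremal field first gathers mass through a hierarchy of small cubes. It then moves the gathered mass at little cost.

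Gathering requires steep slopes on very short length scales. A general Lipschitz field can have them, but a network must build them layer by layer. We therefore ask: *Does the loss of a neural field control its sampler without a factor exponential in the layer norms?*

It does, and the width plays no role. Along closed curves, the derivative of a network has a fractional amount of extra smoothness, controlled by the same product of norms. Interpolation then turns a small velocity error into a small divergence error, which bounds total variation.

The extra smoothness deteriorates as layers are added. This leads to a second question: *How small must the loss be as a function of depth?* The number of oscillations of a ReLU network can double with each layer (Telgarsky, 2016), which suggests $\log(1/\eta)\asymp k$. For a fixed product of norms and a fixed small error tolerance, the answer is $\log(1/\eta)\asymp\sqrt k$.

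**Contributions.** Theorem 1 gives the regularity estimate for networks. Theorem 2 derives the sampling bound for every data law with finite second moment. Theorem 3 shows that its dependence on loss and depth is sharp. Theorem 4 shows that, in high dimension, depth also causes large Wasserstein errors. Theorem 5 treats Euler steps. Appendix A discusses earlier work.

Throughout, $c$ and $C$ denote positive absolute constants.

## 2 Network Regularity Along Closed Curves

### 2.1 Networks and Layer Norms

**Definition 1 (Network class).** An activation $\varphi:\mathbb R\to\mathbb R$ is *admissible* if it is Lipschitz and has a derivative $0\le\varphi'\le1$ whose superlevel sets are intervals, up to null sets. The class $\mathcal F(k,L)$ consists of the maps

$$F=A_k\circ\Phi_k\circ A_{k-1}\circ\cdots\circ\Phi_1\circ A_0,\qquad \prod_{j=0}^k\|\nabla A_j\|_{\rm op}\le L .$$

Here $k\ge1$, each $A_j$ is affine, and each $\Phi_j$ applies an admissible activation to each coordinate. The activations may differ between coordinates. Widths and biases are unrestricted.

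The identity, ReLU, leaky ReLU, softplus and tanh are admissible. We call $F$ a *ReLU network* if every activation is $x\mapsto x_+$.

Sums obey the rule

$$\mathcal F(k,L_1)+\mathcal F(k,L_2)\subset\mathcal F(k,L_1+L_2).\tag{1}$$

To see this, note that $a\varphi(\cdot/a)$ is admissible for $a>0$. Rescale network $i$ so that its inner layers have norm at most one and its two outer layers have norm at most $\sqrt{L_i}$. Then run the two networks in parallel. This construction preserves ReLU networks. It also shows that the class includes skip connections.

### 2.2 A Fractional Derivative Survives Many Layers

For a continuous $2\pi$-periodic curve $g$ in a Euclidean space, with Fourier coefficients $\widehat g_n$, set

$$[g]_\alpha^2:=\sum_{n\in\mathbb Z}|n|^{2+2\alpha}\|\widehat g_n\|^2 .$$

At $\alpha=0$ this is the mean squared speed of the curve.

**Theorem 1 (Regularity independent of width).** *For each $0<\alpha<1/2$ there is $\kappa_\alpha\ge1$, depending only on $\alpha$, such that*

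$$[F\circ g]_\alpha\le L\,\kappa_\alpha^{\,k}\,[g]_\alpha$$

*for every $F\in\mathcal F(k,L)$ and every curve with $[g]_\alpha<\infty$. For $\alpha\le1/10$, one may take $\kappa_\alpha=e^{72\alpha^2}$.*

Appendix B gives the proof. Finiteness of $\kappa_\alpha$ follows from Bourdaud & Meyer (1991). The new point is the quadratic exponent.

The positive and negative parts of a scalar curve are orthogonal at $\alpha=0$. We show that the cosine of their angle is $O(\alpha)$. Deleting one of two such vectors from their sum increases its length by a factor of at most $1+O(\alpha^2)$. A network of depth $k$ therefore retains about $k^{-1/2}$ extra derivatives at the cost of an absolute constant.

## 3 Sampling Error from Population Loss

Let $X\sim\mu$ and $Z\sim\gamma$ be independent, with $R^2:=\mathbb E\|X\|^2<\infty$. Write

$$\sigma_t=1-t,\qquad X_t=tX+\sigma_tZ,\qquad U=X-Z,\qquad u_t(x)=\mathbb E[U\mid X_t=x].$$

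Let $\mu_t$ be the law of $X_t$ and $p_t$ its density. Fix a stopping time $T\in(0,1)$.

A *$(k,L)$ field* is a Borel map $v:[0,T]\times\mathbb R^d\to\mathbb R^d$ with $v_t\in\mathcal F(k,L)$ for every $t$ and $\sup_t\|v_t(0)\|<\infty$. Time may enter through the weights and biases in any such way. Let $\widehat\mu_T$ be the law of $\widehat X_T$. Define

$$e_t=v_t-u_t,\qquad \varepsilon_t^2=\mathbb E\|e_t(X_t)\|^2,\qquad \mathcal L(v)=\int_0^T\varepsilon_t^2\,dt .$$

Thus $\mathcal L(v)$ is the excess conditional flow matching loss. Finally, put

$$M:=dL+\frac{d^{3/2}(1+R)}{1-T},\qquad \Psi_k(\eta):=\frac{\log^2(1/\eta)}{\log(1/\eta)+k}.$$

**Theorem 2 (Total variation error from population loss).** *Let $v$ be a $(k,L)$ field with $\mathcal L(v)\le\eta$, where $0<\eta\le1/e$. For every $0<\alpha<1/2$,*

$$\mathrm{TV}(\widehat\mu_T,\mu_T)\le CM\kappa_\alpha^{\,k}\,\eta^{\alpha/3}.\tag{2}$$

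*In particular,*

$$\mathrm{TV}(\widehat\mu_T,\mu_T)\le CM\,e^{-c\Psi_k(\eta)}.\tag{3}$$

*If $k=1$, then also*

$$\mathrm{TV}(\widehat\mu_T,\mu_T)\le C\sqrt d\,M\,\eta^{1/4}.\tag{4}$$

Appendix C gives the proof. The data law may be discrete or singular, and the population field need not be globally Lipschitz. No accuracy is assumed for the learned Jacobian.

**Corollary 1 (Sufficient loss).** *Let $0<\delta\le1/2$ and $\lambda=\log(M/\delta)$. Every $(k,L)$ field with $\mathcal L(v)\le\eta$ satisfies $\mathrm{TV}(\widehat\mu_T,\mu_T)\le\delta$ provided that*

$$\log(1/\eta)\ge C\big(\lambda+\sqrt{k\lambda}\big).\tag{5}$$

*If, in addition, $\mu$ is supported in the centered ball of radius $B$ and $\Pi$ is the projection onto that ball, then*

$$W_2(\Pi_\#\widehat\mu_T,\mu)\le2B\sqrt\delta+(1-T)\sqrt{B^2+d}.$$

*Proof.* Apply (3) and $\ell^2/(\ell+k)\ge\frac12\min\{\ell,\ell^2/k\}$. For the second claim, a maximal coupling gives $W_2(\Pi_\#\widehat\mu_T,\Pi_\#\mu_T)\le2B\sqrt\delta$. Also $\|\Pi X_T-X\|\le(1-T)\|U\|$. □

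For $k=O(\lambda)$, a loss polynomially small in $\delta/M$ is thus enough. Grönwall's bound needs $\log(1/\eta)$ of order $L$. Table 1 compares the assumptions. The first two rows have a better power of $\eta$, so they remain stronger in $W_2$ when they apply and $\eta\to0$ with all else fixed.

**Table 1:** Guarantees for the ODE sampler from population loss.

| Result | Learned field | Population | Bound |
|---|---|---|---|
| Benton et al. (2024) | $L$-Lipschitz | Well posed flow | $W_2\le e^L\sqrt\eta$ |
| Anonymous (2027) | Field and Jacobian grow linearly | Lipschitz field | $W_2\lesssim\sqrt\eta\,[1+\log(1/\eta)]^{(d+4)/4}$ |
| Huang et al. (2025) | Two bounded derivatives | Bounded data | $\mathrm{TV}\lesssim\eta^{1/4}$ |
| Theorem 2 | $\mathcal F(k,L)$, any width | Finite second moment | $\mathrm{TV}\le CMe^{-c\Psi_k(\eta)}$ |

## 4 Sharp Dependence on Depth

In this section $\mu=\gamma$ and $T\in[1/2,1)$ is fixed.

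**Theorem 3 (Matching lower bounds).** *Let $d,k\ge1$, $L\ge11$ and $0<\eta\le1/e$. Let $\Omega_k(\eta)$ be the supremum of $\mathrm{TV}(\widehat\mu_T,\mu_T)$ over ReLU $(k,L)$ fields with $\mathcal L(v)\le\eta$. Then*

$$\Omega_k(\eta)\ge c\,e^{-C\Psi_k(\eta)},\qquad \Omega_k(\eta)\ge c\,\eta^{1/4},\qquad\text{and}\qquad \Omega_k(\eta)\ge c\,\eta^{1/6}\ \text{ if }k\ge2 .$$

Fix $d$ and $L$, and combine Theorems 2 and 3. As $\eta\to0$,

$$\Omega_1(\eta)\asymp\eta^{1/4},\qquad \Omega_k(\eta)=\eta^{1/6+o(1)}\quad\text{for each fixed }k\ge2 .$$

As $k\to\infty$, the largest loss that guarantees a fixed, sufficiently small error is $\exp[-\Theta(\sqrt k)]$.

The deep construction folds a line in half by many small rotations. Projection onto a half-plane turns one ray by a small angle and shortens it only to second order. A fold spread over $q$ layers therefore loses a fraction $O(1/q)$ of the slope. With $k$ layers, one can perform about $\sqrt k$ folds and keep a constant fraction of it.

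The same examples show that $L$ in Theorem 2 cannot be replaced by the true Lipschitz constant. A sawtooth of slope one needs only one hidden layer. Adding it to $u$ gives arbitrarily small loss and a total variation error bounded away from zero (Appendix E.2).

These errors occur on short length scales. In high dimension, a deep network can amplify them until almost every sample is far from the target.

**Theorem 4 (Large transport error).** *For every sufficiently large $k$, there are a dimension $d\le k^2$ and a ReLU $(k,k^6)$ field such that*

$$\mathcal L(v)\le\exp\big(-c\sqrt{k\log k}\big),\qquad \widehat\mu_T\{x_d\ge k\}=1-o(1)\quad(k\to\infty).$$

*In particular, $W_1(\widehat\mu_T,\mu_T)\ge k/2$.*

For these values of $d$ and $L$, Corollary 1 shows that loss $\exp(-C\sqrt{k\log k})$ forces total variation error at most $1/k$ when $k$ is large. The order in (5) is therefore needed even to rule out this gross failure. Appendix E proves both theorems.

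## 5 Numerical Error for Euler Steps

Let $\tau=T/N$ and $t_j=j\tau$. The Euler sampler starts from $\widetilde X_0\sim\gamma$ and sets $\widetilde X_{j+1}=\widetilde X_j+\tau v_{t_j}(\widetilde X_j)$. Write $\widetilde\mu_N$ for its terminal law.

**Theorem 5 (Euler sampling error).** *Let $v$ be a $(k,L)$ field whose grid loss satisfies $\tau\sum_{j<N}\varepsilon_{t_j}^2\le\eta$, where $0<\eta\le1/e$. For every data law with finite second moment, the bounds of Theorem 2 hold for $\mathrm{TV}(\widetilde\mu_N,\mu_T)$ after adding $CM^2/N$.*

Under (5), $N\ge CM^2/\delta$ steps give error at most $2\delta$. The sampler uses no corrector and no randomness after initialization. Appendix D gives the proof.

## 6 Conclusion

For the networks considered here, population loss controls the deterministic sampler with a factor linear in the product of layer norms. Width has no effect on the guarantee. Depth adds $\sqrt{k\log(M/\delta)}$ to the required value of $\log(1/\eta)$, and explicit ReLU networks show that this order is necessary.

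The results concern worst cases over a class, and the absolute constants have not been optimized. They do not say that training produces the extremal networks. Attention and normalization layers lie outside Definition 1.

## A Prior Work on Sampling Error and Network Regularity

**From loss to sampling error.** Small loss alone does not guarantee accurate deterministic sampling (Li et al., 2024; Zhou, 2026). Polynomial bounds are available with a stochastic corrector (Chen et al., 2023) or with an assumed bound on the Jacobian error (Li et al., 2024). Cont (2026) describes a logarithmic stability modulus under Sobolev and compression bounds, and recommends spectral normalization. The preprint arXiv:2612.42058 obtains KL bounds under Hölder continuity of the divergence.

The closest sampling result is that of Huang et al. (2025). We follow their plan of bounding total variation by a continuity equation residual and then interpolating. They assume bounded second derivatives of the learned score. This excludes ReLU networks. Even for tanh, second derivatives are not controlled by the product of layer norms. Theorem 1 supplies the missing regularity. The Gaussian rotation in Appendix C is the device of Maurey and Pisier (Pisier, 1986).

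**Truncation and constrained networks.** Bourdaud & Meyer (1991) prove that taking absolute values is bounded on $H^s$ for $0<s<3/2$. Musina & Nazarov (2019) determine the sign of the interaction between positive and negative parts for $1<s<3/2$. Lemma 1 bounds its size as $s\downarrow1$. Huster et al. (2018), Anil et al. (2019) and Neumayer et al. (2023) identify limits on the expressiveness of ReLU networks with constrained layer norms. We are not aware of an earlier square root law in depth for spectral constraints.

**Lower bounds.** Building a sawtooth by repeated folding follows Telgarsky (2016). Approximating a rotation by many projections is classical and underlies the quantum Zeno effect. Compressing mass before moving it goes back to Michor & Mumford (2005) and Jerrard & Maor (2019). Anonymous (2027) apply a multiscale version to flow matching, and Theorem 4 adapts that idea to constrained networks.

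## B Proof of Network Regularity

Write $\langle\cdot,\cdot\rangle_\circ$ and $\|\cdot\|_\circ$ for the inner product and norm of normalized $L^2$ on the circle. Put $D_hf(\theta)=f(\theta+h)-2f(\theta)+f(\theta-h)$. By Parseval's identity and scaling in $h$, the bilinear form of $[\cdot]_\alpha^2$ is

$$Q(f,w)=\int_0^\infty\langle D_hf,D_hw\rangle_\circ\,\nu(dh),\qquad \nu(dh)=\frac{h^{-3-2\alpha}\,dh}{\int_0^\infty(2-2\cos s)^2s^{-3-2\alpha}\,ds}.$$

**Lemma 1 (Quadratic cost of truncation).** *If $0<\alpha\le1/10$ and $g$ is a real curve with $[g]_\alpha<\infty$, then $[g_+]_\alpha\le e^{36\alpha^2}[g]_\alpha$.*

*Proof.* First let $g$ be a trigonometric polynomial. Put $f=g_+$ and $w=(-g)_+$, so $g=f-w$ and $fw=0$. Both functions have derivatives of bounded variation. Their Fourier coefficients are thus $O(n^{-2})$, and their seminorms are finite. Define

$$K(h)=\big\langle f,\;w(\cdot+h)+w(\cdot-h)\big\rangle_\circ\ge0 .$$

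Where $f(\theta)>0$, we have $w(\theta)=0$. Since $w\ge0$, at such points

$$w(\theta+h)^2+w(\theta-h)^2\le(D_hw(\theta))^2 .$$

The same holds with $f$ and $w$ exchanged. Cauchy–Schwarz over $\theta$ and the two signs gives

$$K(h)\le\Big(\sum_\pm\big\|f\,\mathbf 1_{\{w(\cdot\pm h)>0\}}\big\|_\circ^2\Big)^{1/2}\Big(\sum_\pm\big\|w(\cdot\pm h)\,\mathbf 1_{\{f>0\}}\big\|_\circ^2\Big)^{1/2}\le\|D_hf\|_\circ\|D_hw\|_\circ .$$

In the first factor we translated $\theta$ by $\mp h$. A second use of Cauchy–Schwarz yields

$$\int K\,d\nu\le[f]_\alpha[w]_\alpha<\infty .$$

Expanding the second differences and using $fw=0$ gives $\langle D_hf,D_hw\rangle_\circ=K(2h)-4K(h)$. Scaling gives $\int K(2h)\,\nu(dh)=4^{1+\alpha}\int K\,d\nu$. Therefore

$$Q(f,w)=\rho\int K\,d\nu\le\rho\,[f]_\alpha[w]_\alpha,\qquad \rho:=4(4^\alpha-1)\le6\alpha .$$

Completing the square,

$$[g]_\alpha^2\ge[f]_\alpha^2+[w]_\alpha^2-2\rho[f]_\alpha[w]_\alpha\ge(1-\rho^2)[f]_\alpha^2 .$$

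Since $\rho\le0.6$, we have $(1-\rho^2)^{-1/2}\le e^{\rho^2}\le e^{36\alpha^2}$.

For general $g$, its Fourier partial sums converge uniformly and have seminorm at most $[g]_\alpha$. Their positive parts converge uniformly to $g_+$. Fatou's lemma for the Fourier series finishes the proof. □

*Proof of Theorem 1.* We first obtain $b_\alpha\ge1$ with $[g_+]_\alpha\le b_\alpha[g]_\alpha$ for all real curves. For $\alpha\le1/10$, take $b_\alpha=e^{36\alpha^2}$.

For larger $\alpha$, we use the theorem of Bourdaud & Meyer (1991): if $0<s<3/2$, then $\|\,|f|\,\|_{H^s(\mathbb R)}\le C_s\|f\|_{H^s(\mathbb R)}$ for every real $f\in H^s(\mathbb R)$. If $g$ has no zero, then $g_+$ equals $g$ or $0$. Otherwise $\|g\|_\circ\le C\|g'\|_\circ\le C[g]_\alpha$. Apply the cited bound with $s=1+\alpha$ to $\chi g$, where $\chi\ge0$ is a fixed smooth cutoff equal to one on two periods. Since $(\chi g)_+=\chi g_+$, this gives a finite $b_\alpha$.

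The seminorm ignores constants and sign changes. The projection onto an interval $[a,b]$ is

$$x\mapsto b-\big(b-a-(x-a)_+\big)_+ ,$$

so it enlarges the seminorm by at most $\kappa_\alpha:=b_\alpha^2$. Unbounded intervals need at most one truncation.

For admissible $\varphi$, let $\pi_r$ be the projection onto the closure of the interval $\{\varphi'>r\}$, with $\pi_r=0$ if it is empty. Then

$$\varphi(x)=\varphi(0)+\int_0^1[\pi_r(x)-\pi_r(0)]\,dr.\tag{6}$$

Minkowski's inequality gives $[\varphi\circ g]_\alpha\le\kappa_\alpha[g]_\alpha$.

The squared seminorm is a sum over coordinates, so a whole activation layer has the same bound. An affine layer $A$ multiplies the seminorm by at most $\|\nabla A\|_{\rm op}$. Composing these estimates proves the theorem. □

## C Proofs for Generation Error

Define the residual

$$\mathcal R_t:=\frac{\operatorname{div}(p_te_t)}{p_t}=\operatorname{div}e_t+\langle e_t,\nabla\log p_t\rangle .$$

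It exists almost everywhere because $v_t$ is Lipschitz and $u_t$ is smooth.

Fix $t\le T$ and write $\sigma=\sigma_t$. Let $\mathbb E_x$ and $\operatorname{Cov}_x$ denote conditioning on $X_t=x$. Put $m(x)=\mathbb E_xX$ and $\zeta(x)=\mathbb E_xZ$. Given $X_t=x$, we have $U=(X-x)/\sigma$. Differentiating the Gaussian kernel gives

$$\begin{gathered}u_t(x)=\frac{m(x)-x}{\sigma},\qquad \nabla\log p_t=-\frac\zeta\sigma,\\ \sigma\nabla m(x)\,w=-\operatorname{Cov}_x(X,\langle Z,w\rangle),\qquad \sigma^2\nabla^2m(x)[w,w]=\operatorname{Cov}_x\big(X,\langle Z-\zeta(x),w\rangle^2\big).\end{gathered}\tag{7}$$

**Lemma 2 (Residual from velocity error).** *If $v_t\in\mathcal F(k,L)$, $0<h\le1$ and $0<\alpha<1/2$, then*

$$\mathbb E|\mathcal R_t(X_t)|\le\frac{3\sqrt d\,\varepsilon_t}{\sigma h}+2dL\kappa_\alpha^kh^\alpha+\frac{Cd^{3/2}(1+R)h}{\sigma^2}.$$

*For $k=1$, the middle term may be replaced by $Cd^{3/2}Lh$.*

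*Proof.* Let $G\sim\gamma$ be independent of $(X,Z)$. Set

$$Z_\theta=Z\cos\theta+G\sin\theta,\qquad G_\theta=-Z\sin\theta+G\cos\theta,\qquad Y_\theta=tX+\sigma Z_\theta .$$

The triple $(X,Z_\theta,G_\theta)$ is stationary in $\theta$. In particular, every point of the random ellipse $Y$ has law $\mu_t$.

Let $V(\theta)=v_t(Y_\theta)$ and $W(\theta)=u_t(Y_\theta)$. For a curve $f$, define

$$r_hf(\theta)=f'(\theta)-\frac{f(\theta+h)-f(\theta)}h .$$

Almost surely, $(V-W)'(0)=\sigma\nabla e_t(Y_0)G$. Since $G$ is independent of $Y_0$,

$$\sigma\operatorname{div}e_t(Y_0)=\mathbb E\big[\langle(V-W)'(0),G\rangle\mid Y_0\big].$$

Both $e_t(Y_0)$ and $e_t(Y_h)$ have $L^2$ norm $\varepsilon_t$. Hence

$$\sigma\,\mathbb E|\operatorname{div}e_t(X_t)|\le\frac{2\sqrt d\,\varepsilon_t}h+\mathbb E\big[\|r_hV(0)\|\|G\|\big]+\mathbb E\big[\|r_hW(0)\|\|G\|\big].\tag{8}$$

*Network term.* The ellipse has only the frequencies $0,\pm1$, and $\mathbb E[Y]_\alpha^2=\sigma^2d$. The Fourier multiplier of $r_h$ satisfies

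$$\Big|in-\frac{e^{inh}-1}h\Big|\le|n|\min\{2,|n|h\}\le2|n|^{1+\alpha}h^\alpha .$$

Stationarity, Parseval's identity and Theorem 1 give

$$\mathbb E\|r_hV(0)\|^2=\mathbb E\|r_hV\|_\circ^2\le4h^{2\alpha}L^2\kappa_\alpha^{2k}\sigma^2d .$$

The second term in (8) is therefore at most $2\sigma dL\kappa_\alpha^kh^\alpha$.

*Population term.* Differentiating twice,

$$W''(0)=Z+\sigma^{-1}\big(\sigma^2\nabla^2m(Y_0)[G,G]-\sigma\nabla m(Y_0)Z\big).$$

By (7) and conditional Cauchy–Schwarz, the expression in parentheses has norm at most

$$\mathbb E\big[\|X\|^2\mid Y_0\big]^{1/2}\Big(\mathbb E\big[\langle Z-\zeta(Y_0),G\rangle^4\mid Y_0,G\big]^{1/2}+\mathbb E\big[\|Z\|^2\mid Y_0\big]^{1/2}\|Z\|\Big).$$

The first factor has $L^2$ norm $R$. By Jensen's and Hölder's inequalities, the second has $L^4$ norm at most

$$\|\langle Z-\zeta(Y_0),G\rangle\|_{L^8}^2+\|Z\|_{L^8}^2\le Cd .$$

Thus $\|W''(\theta)\|_{L^{4/3}}\le Cd(1+R)/\sigma$ for every $\theta$, by stationarity. Taylor's formula gives $\|r_hW(0)\|\le\int_0^h\|W''(\theta)\|\,d\theta$. Since $\|G\|_{L^4}\le C\sqrt d$, the last term in (8) is at most $Chd^{3/2}(1+R)/\sigma$.

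Finally, (7) gives $\mathbb E|\langle e_t,\nabla\log p_t\rangle(X_t)|\le\sqrt d\,\varepsilon_t/\sigma$. This proves the first claim.

*One hidden layer.* Write $v_t(x)=b+\sum_ia_i\varphi_i(\langle w_i,x\rangle+b_i)$. Both weight matrices have rank at most $d$, so

$$\sum_i\|a_i\|\|w_i\|\le\|\nabla A_1\|_{\rm F}\|\nabla A_0\|_{\rm F}\le dL .$$

Along the ellipse, the input of unit $i$ is a constant plus a sinusoid of amplitude $\varrho_i=\sigma(\langle w_i,Z\rangle^2+\langle w_i,G\rangle^2)^{1/2}$. After projection onto an interval, its derivative has at most four jumps and total variation at most $8\varrho_i$ per period. By (6), this variation bound also holds after applying $\varphi_i$.

The average of $\|r_hV\|$ over the circle is thus at most $Ch\sum_i\|a_i\|\varrho_i$. Use stationarity, $\|G_\theta\|^2\le\|Z\|^2+\|G\|^2$ and $\mathbb E\varrho_i^2=2\sigma^2\|w_i\|^2$. The second term in (8) is then at most $Ch\sigma d^{3/2}L$. □

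*Proof of Theorem 2.* Let $f\in C_c^\infty(\mathbb R^d)$ with $|f|\le1$. Let $\psi(t,x)$ be the value of $f$ at time $T$ along the learned trajectory that is at $x$ at time $t$. The function $\psi$ is Lipschitz with compact support in $[0,T]\times\mathbb R^d$. It satisfies $\partial_t\psi+\langle v_t,\nabla\psi\rangle=0$ almost everywhere.

Since $X_t$ has a density and $\dot X_t=U$, the chain rule and conditioning give

$$\int f\,d\mu_T-\int f\,d\widehat\mu_T=\mathbb E\psi(T,X_T)-\mathbb E\psi(0,X_0)=-\int_0^T\!\!\int\langle e_t,\nabla\psi\rangle\,p_t\,dx\,dt .$$

Integrate by parts in $x$ and take the supremum over $f$. This yields

$$\mathrm{TV}(\widehat\mu_T,\mu_T)\le\frac12\int_0^T\mathbb E|\mathcal R_t(X_t)|\,dt .$$

We have $\int_0^T\sigma_t^{-2}dt\le(1-T)^{-1}$. Lemma 2 and Cauchy–Schwarz in time therefore give

$$\int_0^T\mathbb E|\mathcal R_t(X_t)|\,dt\le CM\Big(\frac{\sqrt\eta}h+\kappa_\alpha^kh^\alpha+h\Big).\tag{9}$$

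Taking $h=\eta^{1/3}$ proves (2).

For (3), put $\ell=\log(1/\eta)$ and $\alpha=\ell/[432(\ell+k)]$. Then $72\alpha^2k\le\alpha\ell/6$, so

$$\kappa_\alpha^k\eta^{\alpha/3}\le e^{-\alpha\ell/6}=e^{-\Psi_k(\eta)/2592}.$$

For (4), use the last claim of Lemma 2 with $h=\eta^{1/4}$. □

## D Proof for Euler Discretization

*Proof of Theorem 5.* Since $M\ge1$, the claim is trivial if $N<2M$. We may therefore assume $\tau L\le1/2$ and $\tau\le1-T$.

Fix a grid time $t<T$. Put $\sigma=\sigma_t$, $\sigma'=\sigma-\tau$ and $S(x)=x+\tau v_t(x)$. Then $\sigma/\sigma'\le2$, and $S$ is a bi-Lipschitz bijection. Changing variables gives

$$\mathrm{TV}(S_\#\mu_t,\mu_{t+\tau})=\mathbb E(1-P(X_t))_+\le\mathbb E(-\log P(X_t))_+,\qquad P(x):=\frac{p_{t+\tau}(Sx)\det\nabla S(x)}{p_t(x)}.$$

The eigenvalues of $\tau\nabla v_t$ have modulus at most $\tau L\le1/2$, so

$$\log\det\nabla S\ge\tau\operatorname{div}v_t-d\tau^2L^2 .$$

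Given $X_t=x$, we have $Sx-(t+\tau)X=\sigma'Z+\tau(v_t(x)-U)$. The density ratio is the posterior mean of the ratio of the two Gaussian kernels. Jensen's inequality gives

$$\log\frac{p_{t+\tau}(Sx)}{p_t(x)}\ge d\log\frac\sigma{\sigma'}-\frac\tau{\sigma'}\mathbb E_x\langle Z,v_t-U\rangle-\frac{\tau^2}{2\sigma'^2}\mathbb E_x\|v_t-U\|^2 .$$

By (7),

$$\mathbb E_x\langle Z,v_t-U\rangle=\langle\zeta,e_t\rangle+\operatorname{div}m=-\sigma\langle\nabla\log p_t,e_t\rangle+\sigma\operatorname{div}u_t+d .$$

Now use $\sigma/\sigma'=1+\tau/\sigma'$, the inequality $\log(1+a)\ge a-a^2/2$ for $a\ge0$, and $|\operatorname{div}v_t|\le dL$. We obtain

$$\log P\ge\frac{\tau\sigma}{\sigma'}\mathcal R_t-\tau^2\Big[d\Big(L+\frac1{\sigma'}\Big)^2+\frac{\mathbb E_x\|v_t-U\|^2}{2\sigma'^2}\Big].$$

Also $\mathbb E\|v_t(X_t)-U\|^2\le\varepsilon_t^2+R^2+d$. Total variation does not increase under later Euler steps, so the errors of the steps add:

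$$\mathrm{TV}(\widetilde\mu_N,\mu_T)\le2\tau\sum_{j<N}\mathbb E|\mathcal R_{t_j}(X_{t_j})|+\frac{CM^2}N .$$

Lemma 2 holds at every time, and $\tau\sum_{j<N}\sigma_{t_j}^{-2}\le(1-T)^{-1}$. The sum therefore obeys (9), and its version for $k=1$. The same choices of $h$ and $\alpha$ finish the proof. □

## E Networks That Attain the Lower Bounds

For Gaussian data, put $s_t=\sqrt{t^2+(1-t)^2}\in[2^{-1/2},1]$. Then $\mu_t=\mathcal N(0,s_t^2I_d)$ and $u_t(x)=(2t-1)s_t^{-2}x$, where $|2t-1|s_t^{-2}\le1$. We use fields of the form

$$v_t(x)=u_t(x)+s_tb_t(x/s_t).$$

The rescaled state $y=x/s_t$ follows $\dot y=b_t(y)$, and

$$\mathcal L(v)\le\int_0^T\mathbb E\|b_t(Z)\|^2dt .$$

A ReLU network can be deepened at no cost by copying a hidden layer, because its entries are nonnegative. Since $x=x_+-(-x)_+$, the field $u_t$ is a ReLU network of any depth with norm product at most 2. By (1), if $b_t$ is a ReLU network in $\mathcal F(k,L)$, then $v_t$ is one in $\mathcal F(k,L+2)$.

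### E.1 Three Sawtooth Networks

Let $S_n(y)=\operatorname{dist}(y,n^{-1}\mathbb Z)$ on $[0,1]$, and let $S_n=0$ elsewhere.

**Lemma 3 (Slope available at a given depth).** *Let $n=2^{j-1}$ with $j\ge1$. The function $AS_n$ is a ReLU network in*

1. *$\mathcal F(1,5)$, with $A=1/n$;*
2. *$\mathcal F(2,9)$, with $A=n^{-1/2}$;*
3. *$\mathcal F(2+2qj,1)$, with some $A\in[e^{-\pi^2j/(4q)},1]$, for every integer $q\ge2$.*

*Proof.* Each tooth of $S_n$ is a combination of three shifted ReLUs with coefficients $(1,-2,1)$. Let $z(y)\in\mathbb R^n$ list the teeth, multiplied by $n^{-1/2}$. One hidden layer computes $z$ with layer norms $\sqrt3$ and $\sqrt6$. Its inner product with the unit vector $n^{-1/2}(1,\dots,1)$ is $S_n/n$. This proves the first claim.

For the second, let $H$ be an orthogonal Hadamard matrix, with entries $\pm n^{-1/2}$. At most one coordinate of $z(y)$ is nonzero. Every coordinate of $Hz(y)$ therefore has absolute value $S_n(y)/n$. Apply ReLU to $(Hz,-Hz)$, sum the $2n$ coordinates, and multiply by $n^{-1/2}$. The result is $n^{-1/2}S_n$, with norm product at most $2\sqrt{18}<9$.

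For the third, first clamp $y$ to $[0,1]$ using two layers of norm one. All later inputs are then bounded. Projection onto a half-plane through the origin has the form $(a,b)\mapsto(a_+,b)$ in rotated coordinates. On bounded inputs it is one ReLU layer of norm one, since a large bias lets $b$ pass unchanged.

Embed a scalar $a$ as $(a,0)$ in the plane, and apply two sequences of projections.

- For $i=1,\dots,q$, project onto the half-plane of polar angles $[\beta_i-\pi,\beta_i]$, where $\beta_i=\pi-i\pi/(2q)$. The positive ray is fixed. The image of the negative ray turns from angle $\beta_{i-1}$ to $\beta_i$ and is shortened by the factor $\cos(\pi/(2q))$. It ends at angle $\pi/2$.
- For $i=1,\dots,q$, project onto the angles $[i\pi/(2q),\,i\pi/(2q)+\pi]$. The vertical ray is fixed, and the positive ray turns onto it in the same way.

The second coordinate is now $\xi|a|$, where

$$\xi=\cos^q\big(\pi/(2q)\big)\ge e^{-\pi^2/(4q)}.$$

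Here we used $\cos s\ge e^{-s^2}$ on $[0,\pi/4]$.

Let $y_0$ be the clamped input and $y_i=2^{-i}-|y_{i-1}-2^{-i}|$. Then $y_j=S_n(y)$, and

$$\xi^iy_i=\xi^i2^{-i}-\xi\,\big|\xi^{i-1}y_{i-1}-\xi^{i-1}2^{-i}\big| .$$

Thus $j$ folds, of $2q$ layers each, compute $\xi^jS_n$. □

### E.2 Total Variation Lower Bounds

*Proof of Theorem 3.* Take $b_t(y)=(AS_n(y_1),0,\dots,0)$ with $0<A\le1$. Each tooth interval is invariant, and points in it move to the right. On its left half, the distance from the left endpoint grows like $e^{At}$.

Let $E$ be the union of the left halves. Its preimage at time $T$ is a subset of $E$ with Lebesgue measure $e^{-AT}/2$. The Gaussian density is bounded below on $[0,1]$, and $T\ge1/2$. Hence

$$\mathrm{TV}(\widehat\mu_T,\mu_T)\ge cA,\qquad \mathcal L(v)\le(A/n)^2 .$$

Use the first network of Lemma 3 with $n\in[\eta^{-1/4},2\eta^{-1/4}]$ to get $c\eta^{1/4}$. Use the second with $n\in[\eta^{-1/3},2\eta^{-1/3}]$ to get $c\eta^{1/6}$.

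For the remaining bound, put $\ell=\log(1/\eta)$ and $j=\lceil\ell\rceil+1\le3\ell$. If $k<6j$, then $\Psi_k(\eta)\ge\ell/19$, and the bound $c\eta^{1/4}$ suffices.

If $k\ge6j$, use the third network with

$$q=\Big\lfloor\frac{k-2}{2j}\Big\rfloor\ge\max\Big\{2,\frac k{4j}\Big\}.$$

Its loss is at most $n^{-2}\le4^{-\ell}\le\eta$. Since $k\ge\ell$, its slope satisfies $A\ge e^{-\pi^2j^2/k}\ge e^{-C\Psi_k(\eta)}$. □

### E.3 Moving Almost Every Sample

*Proof of Theorem 4.* Let $J=\lfloor\frac14\sqrt{k\log k}\rfloor$ and $d=J^2+1$. Split the first $J^2$ coordinates into blocks $B_1,\dots,B_J$ of size $J$. Set $\delta_j=2^{j-J}$ and

$$w_j(a)=\operatorname{dist}(a,\delta_j\mathbb Z)\,\mathbf 1_{\{|a|\le2^J\}},\qquad z_j(a)=w_j(a+\delta_j/4)-\delta_j/4 .$$

We have $|z_j|\le\delta_j/4$. On $|a|\le2^J-1$, the function $z_j$ is a triangle wave. It vanishes with slope $1$ on $\delta_j\mathbb Z$ and with slope $-1$ at the midpoints between lattice points.

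Define gates and a clipping function by

$$g_0=\delta_1,\qquad g_j(y)=\Big(\frac{\delta_j}8-\sum_{i\in B_j}w_j(y_i)\Big)_+,\qquad \operatorname{clip}(z,g)=(z+g)_+-(z-g)_+-g .$$

Divide $[0,1/2]$ into $J+1$ equal stages, and set $b_t=0$ afterwards. In stage $j\le J$, only block $B_j$ moves:

$$\dot y_i=-J^3\operatorname{clip}\big(z_j(y_i),g_{j-1}(y)\big),\qquad i\in B_j .$$

In the last stage, only $y_d$ moves, with $\dot y_d=J^3g_J(y)$.

*Network size.* We have $w_j(a)=2^{J+1}S_n(\frac12+2^{-J-1}a)$ with $n=2^{2J+1-j}$. This needs at most $2J+1$ folds. Apply the third part of Lemma 3 with $q=\lceil J/\log J\rceil$ and divide the output by $A$. For large $J$, this computes $w_j$ with norm product at most $J^6$.

Copies acting on different coordinates run in parallel with the same bound. The gate and the clipping add two layers, through which the bounded values $z_j$ can be passed by a bias. Summing over a block and copying the gate each cost a factor $C\sqrt J$. Thus $b_t$ has depth at most $4+2q(2J+1)\le k$ and norm product at most $CJ^{10}\le k^6-2$, for large $k$.

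*Loss.* For $\delta\le1$, a standard Gaussian variable reduced modulo $\delta$ has density at most $\delta^{-1}+(2\pi)^{-1/2}\le1.4/\delta$. This follows from unimodality of the Gaussian density. Hence, for large $J$,

$$\mathbb P\big(w_j(Z_i)<\delta_j/8\big)\le0.35+\mathbb P(|Z_i|>2^J)\le\tfrac12 .$$

By independence, $\mathbb P(g_j(Z)>0)\le2^{-J}$ for $j\ge1$.

In the first stage, $\|b_t\|^2\le J^7\delta_1^2$. In stage $j+1$, $\|b_t\|^2\le J^7\mathbf 1_{\{g_j>0\}}$. Therefore

$$\mathcal L(v)\le J^72^{-J}\le\exp\big(-c\sqrt{k\log k}\big).$$

*Trajectories.* With probability $1-O(1/J)$, every coordinate in every block $B_j$ starts in $[-2^J+2,\,2^J-2]$ and at distance at least $\delta_jJ^{-3}$ from the midpoints. This follows from the same density bound and a union bound. On this event, we show by induction that $g_j\ge\delta_j/16$ after stage $j$.

During stage $j$, the gate $g_{j-1}$ is constant. It is at least $\delta_j/32$, by definition for $j=1$ and by induction otherwise. Clipping therefore multiplies $z_j$ by a number in $[1/8,1]$.

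The distance of a coordinate from the nearest midpoint grows at exponential rate at least $J^3/8$ until it reaches $\delta_j/4$. Its distance from the lattice then decays at that rate. Within time $CJ^{-3}\log J$, every coordinate of $B_j$ is within $\delta_j/(16J)$ of the lattice. This time is shorter than a stage, which completes the induction.

The last stage consequently increases $y_d$ by at least

$$\frac{J^3}{32(J+1)}\ge\frac{J^2}{64}.$$

Since $J^2/k\to\infty$ and $s_T\ge2^{-1/2}$, we obtain $\widehat\mu_T\{x_d\ge k\}=1-o(1)$. Under $\mu_T$, the same coordinate is at most $\sqrt k$ with probability $1-o(1)$. Every coupling thus moves mass $1-o(1)$ by at least $k-\sqrt k$, so $W_1(\widehat\mu_T,\mu_T)\ge k/2$ for large $k$. □
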